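# Fixed, Revisable, and Adaptive Timetables for Cyclic LP Solving in Constrained Multi-Path Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—The OLMS scheduler of Cai et al. solves a linear program (LP) for every packet, and saves computation by reusing one solution throughout a decision cycle of preset length. We ask how few cycles suffice, and what it costs to preset their lengths. We consider a fixed number $K$ of paths with bounded i.i.d. characteristics, and require the worst-case step-wise regret and violation over $T$ packets to be $\sqrt T$ up to logarithmic factors. Write $\Gamma=\log_2\log T$. For the bandwidth constrained LP that selects $L$ paths, the minimum number of cycles is asymptotically $(K-L+1)\Gamma$ if the lengths may depend on the measurements, and $\frac{K-L}{2}\Gamma^2$ if they are preset. For the maxRTT constrained LP it is asymptotically $\Gamma$ in both cases. When the requirement applies to each scheduled path and the timetable may be revised $s$ times, it is asymptotically $\frac12\lfloor\frac{K-2}{s+1}\rfloor\Gamma^2$ for $s<K-2$, and $(K-1)\Gamma$ otherwise. In this last model we also find the exact minimax exponent for every fixed number of cycles, for both preset and adaptive timetables.**

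***Index Terms*—Batched bandits, constrained bandits, lower bounds, multi-path scheduling.**

## I. Introduction

A multi-path sender has to learn the round-trip times (RTTs) and bandwidths of its paths while respecting the requirements of an application. The OLMS framework of Cai, Chen, Zhang, and Lui [1] does so by feeding estimates into one of two LPs, a *maxRTT constrained* one and a *bandwidth constrained* one. Its regret and violation are step-wise: a good slot does not compensate for a bad one.

Solving an LP per packet is expensive, so [1, Sec. VI-E2] reuses each solution over a *decision cycle* of preset length and evaluates this mechanism experimentally. Equal lengths are wasteful. The first cycle is chosen without data, so a loss near $\sqrt T$ forces about $\sqrt T$ equal cycles. The natural remedy is a preset *timetable* of growing cycles.

For unconstrained bandits this remedy is essentially optimal. About $\log_2\log T$ preset cycles suffice for any fixed number of arms, and choosing the lengths adaptively does not improve the minimax exponent [2], [3]. We ask whether a timetable can still be preset for free under the requirements of [1].

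In general it cannot. The best-looking path may turn out, very late, to violate the requirement slightly. Until then its replacement cannot be explored much, because that would cost regret if the first path were admissible. The replacement must therefore be tested through a new sequence of growing cycles, and it may fail in turn. An adaptive timetable pays for a restart when it happens. A preset timetable must reserve room for all the restarts at every scale where they could happen.

We make this precise in three results, all for fixed $K$ and i.i.d. characteristics.

1. For requirements on each scheduled path, we find the exact minimax exponent for every number of cycles, with preset and with adaptive timetables.
2. In the same model, we find the asymptotically minimum number of cycles for every budget of timetable revisions.
3. For both LPs of [1], we find the asymptotically minimum numbers of preset and of adaptive cycles. The bandwidth constrained LP separates the two already with two paths.

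## II. Framework Design

### A. Time Slots and Path Characteristics

There are $K\ge2$ paths and a known horizon of $T\ge4$ slots. A packet sent on path $i$ yields an RTT measurement and a bandwidth measurement in $[0,1]$, with unknown means $r_i$ and $b_i$. Measurements are i.i.d. on each path and independent across paths. For an integer $1\le L<K$, let
$$\chi=\{v\in[0,1]^K:\mathbf 1^\top v=L\}.$$

In slot $t$ the scheduler uses a vector $v^t\in\chi$, and the packet takes path $i$ with probability $v_i^t/L$. This is the effect of rounding $v^t$ to $L$ paths and picking one of them uniformly, as in [1, Sec. V]. Let $N_i(t)$ count the packets sent on path $i$ up to slot $t$. The *exposure* of the path is $X_i(t)=\sum_{\tau\le t}v_i^\tau$.

### B. Decision Cycles and Timetables

Boundaries $0=t_0<t_1<\cdots$ divide the horizon into cycles. At each boundary the scheduler sees all earlier measurements and chooses the vector for the next cycle. We put $t_m=T$ for all indices from the last boundary on.

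At time $0$ the scheduler announces a *timetable*, which lists all the boundaries. At a later boundary it may replace the remainder of the list. This is a *revision*.

An *$(M,s)$-scheduler* uses at most $M$ cycles and $s$ revisions on every run. It may randomize all its choices, including the timetable. The timetable is *fixed* if $s=0$ and *adaptive* if $s=\infty$.

### C. Regret and Violation

In [1], requirements are described for the scheduled path and implemented as constraints on the vector. The two should not be mixed. For example, the first experiment there has LP value $0.98$, while no path has bandwidth above $0.6$. We therefore treat each reading separately. Each model below defines a one-slot loss $\Delta(v)$, the sum of regret and violation.

**Path model.** Here $L=1$, $C_r\in(0,1)$, and $\mathrm{OPT}=\max\{b_i:r_i\le C_r\}$. The loss is
$$\Delta(v)=\sum_iv_i\Delta_i,\qquad \Delta_i=(\mathrm{OPT}-b_i)^++(r_i-C_r)^+ .$$
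Minimizing RTT under a bandwidth cap on the scheduled path is the same model, with utility $1-r_i$ and constrained characteristic $b_i$.

**MaxRTT program** [1, Eq. (5)]. Here $C_r>0$ and $\mathrm{OPT}=\max\{v^\top b:v\in\chi,\ v_ir_i\le C_r\ \forall i\}$. The loss is
$$\Delta(v)=(\mathrm{OPT}-v^\top b)^++G(v),\qquad G(v)=\max_i(v_ir_i-C_r)^+ .$$

**Bandwidth program** [1, Eq. (9)]. Here $C_b\in(0,L)$ and $\mathrm{OPT}=\min\{\max_iv_ir_i:v\in\chi,\ v^\top b\le C_b\}$. The loss is
$$\Delta(v)=(\max_iv_ir_i-\mathrm{OPT})^++(v^\top b-C_b)^+ .$$

In each model $\Delta$ is convex. The *loss* of a scheduler is the supremum of $\mathbb E\sum_{t\le T}\Delta(v^t)$ over all feasible instances.

Fix any $a\ge1$. Let $M_s^*(T)$ be the least $M$ for which some $(M,s)$-scheduler has loss at most $\sqrt T\log^aT$. Implied constants may depend on $K$, $L$, $a$, and the thresholds. We write
$$\Gamma=\log_2\log T,\qquad \Lambda=\log(KT),\qquad \alpha_J=\frac1{2-2^{1-J}} .$$

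## III. Algorithm Design

Our algorithms use the empirical means $\hat r_i,\hat b_i$, taken as zero before the first measurement, and the confidence radius
$$w(X)=3\sqrt{L\Lambda/X}.$$
Every timetable is cut off at slot $T$.

### A. Path Model

Each path has a *level* and an interval for $b_i$, and is either alive or removed. Join two alive paths if their intervals intersect, and call the connected components *clusters*. The rightmost one is the *top cluster*. We will see that all members of a cluster have the same level.

The algorithm runs in phases. Phase $j$ is *settled* once the top cluster has level at least $j+1$ or only one path is alive. Slots that are not needed for exploration go to an *anchor* path.

**Algorithm 1** (parameters $J\ge2$ and $c\ge0$). Put $Q=T^{\alpha_J}$, $n_0=1$, and $n_{\ell+1}=Q\sqrt{n_\ell}$, so that $n_J=T$.

1. Start with all paths alive, at level $0$, with interval $[0,1]$. The anchor is arbitrary.
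2. Announce phases $j=0,\dots,J-2$ and then one final cycle. Phase $j$ has $1+cj$ cycles of length $K\lceil n_{j+1}\rceil$.
3. In a cycle of a settled phase, use the anchor. Otherwise *promote* the top cluster, whose level is $\ell$, as follows.
   - Give each member exposure $n_{\ell+1}$, and give the rest of the cycle to the anchor.
   - Raise each member to level $\ell+1$, and intersect its interval with $[\hat b_i-w(n_{\ell+1}),\hat b_i+w(n_{\ell+1})]$.
   - Remove each member with $\hat r_i-w(n_{\ell+1})>C_r$.
4. If the cycles of phase $j$ run out before it is settled, revise the timetable by adding $(c+1)j$ cycles to the phase. Otherwise make a member of the top cluster the anchor, and move on.
5. Use the anchor in the final cycle.

An update that would empty an interval or remove the last alive path is skipped.

### B. Bandwidth Program

In the next two algorithms and their analysis, $X_i$ stands for the maximum of $1$ and the current exposure. At each boundary, solve the bandwidth program once, with the optimistic coefficients $(\hat r_i-w(X_i))^+$ and $\hat b_i-w(X_i)$. Call the solution $u$, taking any $u\in\chi$ if there is none. Its *score* is
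$$D=\max_i u_i\sqrt{T/X_i}.$$

**Algorithm 2** (adaptive timetable). Use $u$ for $\lceil KT/D\rceil$ slots.

**Algorithm 3** (fixed timetable). Put $J=\lceil\Gamma\rceil$, $g=\lceil\log_2J\rceil$, and
$$y_0=\tfrac12\log T,\qquad y_{j+1}=\tfrac12(1+2^{-g})y_j .$$

1. Announce phases $j=0,\dots,J-1$ and one final cycle. Phase $j$ has $(K-L)(j+1)+Kg+1$ cycles of length $\lceil KTe^{-y_j}\rceil$.
2. The anchor $u^\circ$ is the solution with the smallest recorded score so far, including the current solution.
3. In phase $j$, use $\lambda u+(1-\lambda)u^\circ$ with $\lambda=\min(1,e^{y_j}/D)$. In the final cycle, use $u^\circ$.

### C. MaxRTT Program

Let $F(v)=v^\top b-(1+K/C_r)G(v)$, and let $\hat F$ be its empirical version. Put
$$\nu_\ell=T^{1-2^{-\ell}},\qquad \varepsilon_\ell=3K(2+K/C_r)\sqrt{KL\Lambda/\nu_\ell}.$$

**Algorithm 4** (fixed timetable). Start with $V_0=\chi$. Cycle $\ell=1,\dots,\lceil\Gamma\rceil$ has length $\lceil\nu_\ell\rceil$, and one final cycle follows. In cycle $\ell$, take for each $i$ a maximizer of $v_i$ over $V_{\ell-1}$, and use the average of these $K$ vectors. Afterwards set
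$$V_\ell=\{v\in V_{\ell-1}:\hat F(v)\ge\max\nolimits_{V_{\ell-1}}\hat F-2\varepsilon_\ell\}.$$

## IV. Applications and Algorithm Analysis

### A. Requirements on Each Scheduled Path

**Theorem 1.** *In the path model, let $J\ge2$ and $c=\lfloor\frac{K-2}{s+1}\rfloor$. For $s=\infty$, read $c=sc=0$.*

*(a) Algorithm 1 is an $(M,s)$-scheduler with*
$$M=J+c\binom{J-1}2+\Big\lfloor\frac{K-2}{c+1}\Big\rfloor(c+1)(J-2),$$
*and its loss is $O(MT^{\alpha_J}\sqrt{\log T})$.*

*(b) Every $(M,s)$-scheduler with*
$$M<J+\max\Big\{(K-2)(J-2),\ \ c\binom{J-1}2-sc(J-2)\Big\}$$
*has loss $\Omega(J^{-3K}T^{\alpha_{J-1}})$.*

The two thresholds coincide when $s=0$ and when $s\ge K-2$. Applying (a) with $J$ and (b) with $J+1$ gives the exact exponents.

**Corollary 1.** *In the path model, for fixed $M\ge2$, the minimax loss of $(M,s)$-schedulers is $T^{\alpha_J}$ up to a factor $O(\sqrt{\log T})$. Here $J\ge2$ is the largest integer such that*
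$$J+(K-2)\binom{J-1}2\le M\quad\text{if }s=0,$$
$$J+(K-2)(J-2)\le M\quad\text{if }s\ge K-2 .$$

The table shows the number of cycles needed for each exponent with four paths.

| Exponent of $T$ | 2/3 | 4/7 | 8/15 | 16/31 | 32/63 |
|---|---|---|---|---|---|
| No requirement [3] | 2 | 3 | 4 | 5 | 6 |
| Adaptive timetable | 2 | 5 | 8 | 11 | 14 |
| Fixed timetable | 2 | 5 | 10 | 17 | 26 |

**Corollary 2.** *In the path model, for fixed $K$ and $s$, as $T\to\infty$,*
$$M_s^*(T)\sim\begin{cases}\frac12\big\lfloor\frac{K-2}{s+1}\big\rfloor\,\Gamma^2,&s<K-2,\\[2pt](K-1)\,\Gamma,&s\ge K-2.\end{cases}$$

*Proof.* We have $\alpha_J\le\frac12+2^{-J}\le\alpha_{J-1}$. For the upper bound take $J=\lceil\Gamma\rceil$, so that $T^{\alpha_J}\le e\sqrt T$. For the lower bound take
$$J=\lfloor\Gamma-2\log_2\log\log T\rfloor. \tag{1}$$
Then $T^{2^{-J}}\ge\exp((\log\log T)^2)$, which outgrows every power of $\log T$. ∎

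### B. Requirements on the Scheduling Vector

**Theorem 2.** *Fix $1\le L<K$ and the threshold, and let $T\to\infty$.*

*(a) For the bandwidth program,*
$$M_\infty^*(T)\sim(K-L+1)\,\Gamma,\qquad M_0^*(T)\sim\frac{K-L}2\,\Gamma^2 .$$

*(b) For the maxRTT program, $M_\infty^*(T)\sim M_0^*(T)\sim\Gamma$.*

*Algorithms 2, 3, and 4 attain these counts with loss $O(\sqrt{T\log T})$ per cycle.*

The upper bounds of both theorems are proved in Appendix A, and the lower bounds in Appendix B.

### C. Discussions

The two programs differ in stability. A vector that violates the maxRTT constraints slightly is close to a feasible vector. In the bandwidth program, a slight violation may be repairable only by moving traffic to a different path.

The hard instances for the bandwidth program have little or no slack in the constraint, and their RTT ratios grow with $T$. Zero slack occurs in the second experiment of [1], whose feasible set is the single vector $(1,1,0,0)$. In the path model, by contrast, the lower bounds hold with known constant bandwidths and a known path of zero RTT.

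## V. Related Work

With an update in every slot, step-wise regret and violation of order $\tilde O(\sqrt T)$ are known for requirements on single arms [4] and on vectors [5], [6]. The optimistic LP in Section III-B comes from this line of work and from [7].

Perchet et al. [2] and Gao et al. [3] found the exponent $\alpha_M$ for unconstrained bandits with $M$ batches, and [3] showed that adaptive batch lengths do not improve it. Ma, Chen, and Scarlett [8] reached essentially the same conclusion about adaptivity for kernelized bandits. We borrow the recursion $n_{\ell+1}=Q\sqrt{n_\ell}$ and its change-of-measure justification from [2], [3], and the sequence $\nu_\ell$ from [9]. Algorithm 4 combines policy elimination [10] with a standard exact penalty. Filling unused slots of a fixed layout with an incumbent arm also appears in [11].

The closest formula to ours is due to Simchi-Levi and Xu [12]. For unconstrained bandits with $S$ switches between arms, they obtain an exponent governed by $\lfloor(S-1)/(K-1)\rfloor$. The adaptive case of Corollary 1 has the same staircase shape. In their model the factor $K-1$ is the cost of visiting all the arms. In ours, all paths can be visited within one cycle, and it is the requirement that forces sequential testing. We know of no counterpart in these works to the $\Gamma^2$ law or to the dependence on revisions.

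## VI. Conclusion and Future Work

For a fixed number of paths, presetting the timetable is asymptotically free for the maxRTT program. It raises the number of cycles from order $\log\log T$ to order $(\log\log T)^2$ for the bandwidth program, and for the path model with $K\ge3$. In the path model, $K-2$ revisions are necessary and sufficient to return to the smaller order.

We have not determined the exact exponents for $0<s<K-2$, or the effect of finitely many revisions on the bandwidth program.

## Appendix A. Proofs of the Upper Bounds

**Lemma 1.** *With probability $1-O(1/T)$, both empirical means of every path $i$ are within $w(\max(1,X_i(t)))$ of the true means at all times $t\le T$.*

*Proof.* By Hoeffding's inequality and a union bound, with probability at least $1-4/(KT)$ all errors are at most $\sqrt{\Lambda/N_i(t)}$.

The process $\exp((1-e^{-1})X_i(t)/L-N_i(t))$ is a supermartingale. By Ville's inequality, with probability at least $1-1/T$ we have $N_i(t)\ge X_i(t)/(2L)-2\Lambda$ for all $i$ and $t$.

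If $X_i(t)>9L\Lambda$, this gives $N_i(t)\ge X_i(t)/(4L)$, and the claim follows. Otherwise the radius is at least $1$. ∎

The failure event contributes $O(1)$ to the expected loss, so we bound losses on the event of Lemma 1. The counts of cycles and revisions below hold on every run.

### A. Proof of Theorem 1(a)

*Clusters.* Intervals only shrink. Two alive paths whose intervals intersect have therefore always been in the same cluster, and have always been promoted together. Hence the level is constant on each cluster.

The intervals of the top cluster lie strictly to the right of all other alive intervals. So if a promotion removes no path, the new top cluster is a subset of the old one, and its level is higher by one.

*Counting.* Phase $0$ raises all paths to level $1$ and is then settled. Consider a phase $j\ge1$ that is not settled at its start. The top cluster then has level $j$. Thus the first promotion either settles the phase or removes a path. Since all levels are at least $1$, every further block of $j$ promotions also either settles the phase or removes a path.

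Each revision is therefore preceded by $c+1$ removals that are not charged to an earlier revision. At least two paths are alive at a revision. So there are at most $\lfloor(K-2)/(c+1)\rfloor$ revisions, and this is at most $s$ because $(c+1)(s+1)>K-2$.

The announced timetable has $J+c\binom{J-1}2$ cycles, and each revision adds at most $(c+1)(J-2)$. This gives the stated $M$.

*Loss.* Every interval contains its $b_i$, and an optimal path is never removed. Suppose that the top cluster has level $\ell$. Its intervals cover an interval of length at most $2Kw(n_\ell)$ whose right end is at least $\mathrm{OPT}$. Its members also satisfy $r_i-C_r\le2w(n_\ell)$. Hence each member has
$$\Delta_i\le(2K+2)\,w(n_\ell).$$
A sole survivor has $\Delta_i=0$.

It follows that the anchor has loss $O(w(n_j))$ per slot in phase $j$, and $O(w(n_{J-1}))$ in the final cycle. Now $n_{\ell+1}w(n_\ell)=3Q\sqrt\Lambda$ for all $\ell$, and $T=n_J$. So in every cycle both the promotion and the anchor cost $O(Q\sqrt\Lambda)$. ∎

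### B. Upper Bounds in Theorem 2(a)

The optimistic program is feasible, and its value is at most $\mathrm{OPT}$. Its coefficients are within $2w(X_i)$ of the true ones. Hence
$$\Delta(u)\le4\sum_iu_iw(X_i)=O\big(D\sqrt{\Lambda/T}\big). \tag{2}$$
We also use the fact that every $v\in\chi$ has at least $L$ coordinates of size at least $1/K$. Otherwise its coordinates would sum to less than $L$.

*Algorithm 2.* By (2), each cycle costs $O(\sqrt{T\Lambda})$. Say that a cycle has type $\ell\ge0$ if the path $i$ attaining $D$ has $\nu_\ell\le X_i<\nu_{\ell+1}$. Unless the cycle is the last one, its length is at least
$$K\sqrt{TX_i}/u_i\ge K\nu_{\ell+1}/u_i .$$
After such a cycle, path $i$ and every path $k$ with $u_k\ge1/K$ have exposure at least $\nu_{\ell+1}$.

Thus the first cycle of type $\ell$ leaves at most $K-L$ paths below $\nu_{\ell+1}$, and each later one reduces that number. Apart from the last cycle, each type therefore occurs at most $K-L+1$ times. These cycles also satisfy $K\nu_{\ell+1}<T$, which forces $\ell+1<\log_2\log_2T$. The total is at most $(K-L+1)\log_2\log_2T+1$.

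*Algorithm 3.* We show by induction that the anchor has score at most $e^{y_j}$ throughout phase $j$, counting the final cycle as phase $J$. This holds for $j=0$ because $D\le\sqrt T$.

Suppose that every score computed in phase $j$ exceeds $e^{y_{j+1}}$. Put $z_i=\log(T/X_i)$, which never increases. In a given cycle of the phase, let $i$ attain $D=u_ie^{z_i/2}$. Then $z_i>2y_{j+1}$, that is,
$$z_i-y_j>2^{-g}y_j. \tag{3}$$
Since $D>e^{y_j/2}$, this cycle gives path $i$ an exposure of at least
$$Te^{-y_j}\lambda u_i=T\min(De^{-y_j},1)\,e^{-z_i/2}\ge Te^{-(y_j+z_i)/2}.$$
So the cycle reduces $z_i-y_j$ to at most half its value.

At the start of the phase, every path has $z_i-y_j<2y_0\le2^{j+1}y_j$. By (3), it can attain $D$ at most $j+1+g$ times in the phase.

Moreover, at least $L$ paths start with $z_i\le2y_j$. For $j=0$ all paths do. For $j\ge1$, the paths with weight at least $1/K$ in the preceding cycle have $z_i\le y_{j-1}\le2y_j$. Each of these $L$ paths attains $D$ at most $g$ times.

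This accounts for at most $(K-L)(j+1)+Kg$ cycles, one fewer than the phase contains. The contradiction completes the induction.

By (2) and convexity, a cycle of phase $j$ has loss $O(e^{y_j}\sqrt{\Lambda/T})$ per slot, and hence $O(\sqrt{T\Lambda})$ in total. The same holds for the final cycle, because
$$y_J=\tfrac12(\log T)\,2^{-J}(1+2^{-g})^J\le e/2 .$$
The number of cycles is $(K-L)J^2/2+O(J\log J)$. ∎

### C. Upper Bound in Theorem 2(b)

The constraints say that $v_i\le\min(1,C_r/r_i)$, and feasibility means that these caps sum to at least $L$. A coordinate of $v\in\chi$ can exceed its cap only if $r_i>C_r$, and then the excess is at most $G(v)/C_r$. Moving all the excess to paths below their caps gives a feasible vector. Therefore
$$v^\top b\le\mathrm{OPT}+(K/C_r)\,G(v).$$
It follows that $\max_\chi F=\mathrm{OPT}$ and $\Delta(v)\le2(\mathrm{OPT}-F(v))$.

After cycle $\ell$, every $v\in V_{\ell-1}$ satisfies $X_i\ge\nu_\ell v_i/K$ for all $i$. Hence
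$$|\hat F(v)-F(v)|\le(2+K/C_r)\sum_{i:v_i>0}v_iw(X_i)\le\varepsilon_\ell .$$
By induction, $V_\ell$ contains a maximizer of $F$, and $F\ge\mathrm{OPT}-4\varepsilon_\ell$ on $V_\ell$. By convexity, the next cycle has loss at most $8\varepsilon_\ell$ per slot.

Since $\nu_1=\sqrt T$, $\nu_{\ell+1}=\sqrt{T\nu_\ell}$, and $\nu_{\lceil\Gamma\rceil}\ge T/e$, every cycle costs $O(\sqrt{T\Lambda})$. ∎

## Appendix B. Proofs of the Lower Bounds

The adversary will choose an instance by inspecting the scheduler's timetables. To allow this against a randomized scheduler, we first fix one realization of the randomness that serves a whole family of instances.

Fix $\beta\in(0,1)$ and a nondecreasing list of at most $J+1$ numbers $n_\ell\ge1$. Put
$$\eta=\frac1{4K(2J+3)^K},\qquad\gamma=\beta(1-\beta)\eta^2,\qquad\delta_\ell=\frac{\gamma}{\sqrt{n_\ell}} .$$
Consider a family of feasible instances indexed by vectors $\theta$. On certain paths $i$, one characteristic is Bernoulli$(\beta+\theta_i)$, where $\theta_i$ is $0$ or one of the $\pm\delta_\ell$. All other characteristics are constants that do not depend on $\theta$.

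**Lemma 2.** *Suppose that a scheduler has loss at most $R$, and put $R'=R/\eta$. One can choose a run of the scheduler on every instance of the family so that the following hold.*

*(i) Each run has $\sum_t\Delta(v^t)\le R'$.*

*(ii) Let $t_m$ be a boundary of the run on $\theta$. Suppose that for every $i$ with $\theta_i\ne\theta_i'$ there is an $\ell$ with $|\theta_i|,|\theta_i'|\le\delta_\ell$ and $X_i(t_m)\le n_\ell$. Then the runs on $\theta$ and $\theta'$ agree up to $t_m$, including the vector and the timetable chosen at $t_m$.*

*Proof.* Use the same internal randomness, and the same uniform variables for drawing paths, in all instances. For each varying path $i$ and each possible value of $\theta_i$, take an i.i.d. Bernoulli$(\beta+\theta_i)$ sequence. The $n$-th packet on the path reads the $n$-th entry.

The relative entropy of Bernoulli$(\beta\pm\delta_\ell)$ from Bernoulli$(\beta)$ is at most $\delta_\ell^2/(\beta(1-\beta))$. By Pinsker's inequality, we can couple each sequence for $\pm\delta_\ell$ with the sequence for $0$ so that their first $\lfloor n_\ell/\eta\rfloor$ entries differ with probability at most $\eta$. We do so independently for different paths.

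In each instance, (i) fails with probability at most $\eta$, by Markov's inequality. Also, $\exp(N_i(t)-2X_i(t))$ is a supermartingale. So for each instance and path, except with probability $\eta$,
$$N_i(t)\le2X_i(t)+\log(1/\eta)\quad\text{for all }t .$$

There are fewer than $1/\eta$ exceptional events in total, so some outcome avoids them all. On that outcome, $X_i(t_m)\le n_\ell$ implies $N_i(t_m)\le n_\ell/\eta$. The two runs in (ii) therefore read the same measurements up to $t_m$. ∎

From now on we consider only these runs. In the situation of (ii), the two runs have the same boundary $t_{m+1}$ and the same exposures at that boundary.

### A. Proof of Theorem 1(b)

Put $\beta=C_r$, $Q=\frac12T^{\alpha_{J-1}}\ge1$, $n_0=1$, and $n_{\ell+1}=Q\sqrt{n_\ell}$. Then $n_{J-1}<T$. Use the instances
$$b_i=1-i/K,\qquad r_i=C_r+\theta_i\ \ (i<K),\qquad r_K=0,$$
with all $\theta_i\ge0$. Suppose that the loss is at most
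$$R=\eta\gamma Q/K=\Theta(J^{-3K}T^{\alpha_{J-1}}).$$
We show that $M$ is at least the threshold in the theorem.

*Step 1: one cycle.* Since $R'=\gamma Q/K$, the violation term in Lemma 2(i) gives
$$\theta_k\ge\delta_\ell\ \Longrightarrow\ X_k(T)\le R'/\delta_\ell=n_{\ell+1}/K. \tag{4}$$

Next, suppose that $k<K$, $\theta_k\le\delta_\ell$, and $X_k(t_m)\le n_\ell$. We claim that
$$X_k(t_{m+1})\le n_{\ell+1}/K,\qquad X_i(t_{m+1})\le n_1/K\quad(i>k). \tag{5}$$
For the first inequality, change $\theta_k$ to $\delta_\ell$, and apply Lemma 2(ii) and (4). For the second, change $\theta_k$ to $0$. Path $k$ is then admissible, so every $i>k$ has $\Delta_i\ge1/K$. Hence $X_i\le KR'=\gamma Q\le n_1/K$.

Taking $k=1$ and $m=\ell=0$ in (5) gives $t_1\le n_1$. This proves the case $J=2$, so assume $J\ge3$.

*Step 2: a stall.* Let $1\le j\le J-2$ and $k+d\le K-1$. Consider an instance with
$$\theta_i\ge\delta_j\ \ (i<k),\qquad\theta_i=\delta_j\ \ (k\le i<k+d),\qquad\theta_i=0\ \ (i\ge k+d).$$
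We claim that
$$X_k(t_m)\le n_j\ \Longrightarrow\ t_{m+dj+1}\le n_{j+1}. \tag{6}$$

If $d\ge1$, then (5) gives $X_{k+1}(t_{m+1})\le n_1$. Applying (5) to path $k+1$ another $j-1$ times gives $X_{k+1}(t_{m+j})\le n_j$. Repeating this argument, we obtain $X_{k+d}(t_{m+dj})\le n_j$.

One cycle later, every exposure is at most $n_{j+1}/K$. For paths before $k+d$ this follows from (4), and for the others from (5). The exposures sum to the elapsed time, which proves (6).

*Step 3: arbitrary timetables.* Take $k=1$, $d=K-2$, and $j=J-2$. Repeated use of (5) gives $X_1(t_j)\le n_j$. By (6), $t_{(K-1)j+1}\le n_{J-1}<T$. Hence
$$M\ge(K-1)(J-2)+2=J+(K-2)(J-2).$$

*Step 4: few revisions.* We may assume $c\ge1$. For $j=1,\dots,J-1$ we construct an instance and indices $k,m$ such that
$$\theta_i\ge\delta_j\ \ (i<k),\qquad\theta_i=0\ \ (i\ge k),\qquad t_m\le n_j .$$
Start with $j=1$, $\theta=0$, and $k=m=1$. We pass from $j$ to $j+1$ by one of three moves.

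Each move of type A or B will certify a new revision at a boundary up to the new $m$. Only type A changes $k$, increasing it by $c$. Thus $k\le1+sc$ throughout, and $k+c\le1+(s+1)c\le K-1$.

Put $m'=m+cj+1$, and inspect the timetable in force just after boundary $m$.

- **A.** It places boundary $m'$ after time $n_{j+1}$. Set $\theta_k=\dots=\theta_{k+c-1}=\delta_j$. By Lemma 2(ii), the run is unchanged up to and including the decisions at $t_m$. By (6), the new run has $t_{m'}\le n_{j+1}$. It must therefore revise at a boundary strictly between $m$ and $m'$. Replace $(k,m)$ by $(k+c,m')$.
- **B.** It places boundary $m'$ at or before $n_{j+1}$, and the current run revises strictly between $m$ and $m'$. Replace $m$ by the first such boundary. That boundary occurs as planned, so its time is at most $n_{j+1}$.
- **C.** Neither case applies. Then $t_{m'}\le n_{j+1}$. Replace $m$ by $m'$.

Moves A and C increase $m$ by $1+cj$. Move B increases it by at least $1$ and occurs at most $s$ times. At the end, $t_m\le n_{J-1}<T$, so
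$$M\ge m+1\ge J+c\binom{J-1}2-sc(J-2).\qquad∎$$

### B. Lower Bounds in Theorem 2

Let $T$ be large, and take $J\sim\Gamma$ as in (1). Suppose that the loss is at most $R=\sqrt T\log^aT$. With $\beta$ specified below for each program, put
$$\rho=T^{-1/(4K)},\qquad Q=8R'/\gamma,\qquad n_1=2\rho T,\qquad n_{\ell+1}=Q\sqrt{n_\ell}.$$

Here $Q^2/T$ lies between $1$ and a power of $\log T$. For $\ell\le J$, (1) gives
$$Q^2/n_\ell=(Q^2/n_1)^{2^{1-\ell}}\ge\exp\big(\Omega((\log\log T)^2)\big).$$
Consequently, for $1\le\ell<J$,
$$n_{\ell+1}\ge4n_\ell,\qquad R'/\delta_\ell=n_{\ell+1}/8,\qquad Kn_J<T. \tag{7}$$

*MaxRTT program.* Take $\beta=1/2$, $r=0$, and $b_i=1/2+\theta_i$. Consider the run on $\theta=0$.

If $X_i(t_m)\le n_\ell$, change $\theta_i$ to $-\delta_\ell$. Since $K-1\ge L$, the optimum is still $L/2$, so the regret in a slot is $\delta_\ell v_i$. Lemma 2 and (7) give $X_i(t_{m+1})\le n_{\ell+1}$.

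By induction, $t_{J-1}\le Kn_J<T$. Hence $M\ge J$ for every kind of timetable.

*Bandwidth program.* Take $\beta=C_b/L$ and $P=K-L+1$. Give paths $k=1,\dots,P$ the characteristics
$$r_k=\rho^{P-k},\qquad b_k=\beta+\theta_k .$$
The other $L-1$ paths have RTT $0$ and bandwidth $\beta$. Every $v\in\chi$ has $\sum_{k\le P}v_k\ge1$, and its violation is $(\sum_{k\le P}v_k\theta_k)^+$.

Fix $1\le j<J$, and consider the run on the feasible instance
$$\theta_1=\dots=\theta_{P-1}=\delta_j,\qquad\theta_P=0 .$$
The violation bound gives $\sum_{k<P}X_k(T)\le R'/\delta_j$. Hence
$$t\le R'/\delta_j+X_P(t)\qquad\text{for all }t. \tag{8}$$
We prove two properties of this run.

**Property 1.** If $k<P$ and $X_k(t_m)\le n_j$, then $X_{k+1}(t_{m+1})\le n_1$.

Change $\theta_k$ to $0$. Path $k$ together with the $L-1$ zero-RTT paths is then feasible, so $\mathrm{OPT}\le r_k$. The regret bound gives $r_{k+1}X_{k+1}(t_{m+1})\le Tr_k+R'$. Since $r_{k+1}\ge T^{-1/4}$ and $\rho T\ge T^{7/8}$,
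$$X_{k+1}(t_{m+1})\le\rho T+R'T^{1/4}\le n_1 .$$

**Property 2.** If $k\le P$, $1\le\ell<j$, and $X_k(t_m)\le n_\ell$, then $X_k(t_{m+1})\le n_{\ell+1}$.

For $k<P$, change $\theta_k$ to $\delta_\ell$, and use the violation bound and (7).

For $k=P$, change $\theta_P$ to $-\delta_\ell$. Put $x=\delta_j/\delta_\ell$, which is at most $1/2$ by (7). The vector with $v_P=x$, $v_1=1-x$, and weight $1$ on the zero-RTT paths is feasible in the changed instance. So $\mathrm{OPT}\le\rho+x$ there. Let $t=t_{m+1}$, which the two runs share together with $X_P(t)$. Since $r_P=1$, the regret bound in the changed run and (8) in the original run give
$$X_P(t)\le t(\rho+x)+R'\le\rho T+R'/\delta_\ell+xX_P(t)+R' .$$
Therefore $X_P(t)\le n_1+4R'/\delta_\ell\le n_{\ell+1}$, by (7).

Together, the two properties show that $X_k(t_m)\le n_j$ implies $X_{k+1}(t_{m+j})\le n_j$ for $k<P$. Iterating, and then using (8) and (7), we obtain
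$$X_1(t_m)\le n_j\ \Longrightarrow\ t_{m+(K-L)j}\le R'/\delta_j+n_j\le n_{j+1}. \tag{9}$$

For an adaptive timetable, take $j=J-1$. Property 2 gives $X_1(t_{j-1})\le n_j$, so (9) yields
$$M\ge(K-L+1)(J-1).$$

A fixed timetable is the same in all the runs, so (9) applies to it for every $j$. Since $X_1(t_m)\le t_m$, it says that $t_m\le n_j$ implies $t_{m+(K-L)j}\le n_{j+1}$. Starting from $t_0=0$ and taking $j=1,\dots,J-1$ gives
$$M>(K-L)\binom J2 .\qquad∎$$
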